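# How Often Is Weak to Strong Learning Hard?

Claude

*Autonomous unpublished manuscript*

## Abstract

With $m$ samples and a weak learner of advantage $\gamma$ whose hypotheses have VC-dimension $d$, the optimal error of a strong learner is $\Theta(d/(\gamma^2m))$. The lower bound, however, uses a new learning task for every $m$. We show that no single task is this hard at most sample sizes. Given $m^2$ unlabeled samples, every task can be learned with error $O(d/(\gamma m))$ on average over $m=2,4,8,\dots$, and errors of the worst-case order can be confined to an $O(\gamma^2)$ fraction of these sizes. Without unlabeled samples, the average still improves by a factor $\ln(1/\gamma)$. We prove matching lower bounds for all three statements.

## 1 Introduction

Boosting turns a weak learner, which beats random guessing by an advantage $\gamma$, into a learner of arbitrarily small error [21, 8]. Larsen and Ritzert [16] determined how much data this takes. If the weak hypotheses come from a set $\mathcal H$ of VC-dimension $d$, then $m$ samples give expected error

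$$O\left(\frac{d}{\gamma^2m}\right),\tag{1}$$

and for $d=\Omega(\ln(1/\gamma))$ no algorithm does better in the worst case. Their lower bound covers algorithms that have unlimited time and know the data distribution, so unlabeled data does not improve (1).

Later work found simpler algorithms attaining (1) [15, 12] and determined the error of AdaBoost [11]. It also replaced $d/\gamma^2$ by the $\gamma$-VC dimension, which is smaller for some base sets but of the same order for others [2, 7]. All these results take the worst case separately for each $m$.

The hard distribution in [16] is tailored to $m$ and has finite support, so its error eventually drops exponentially. Someone who collects more and more data faces the same distribution and the same concept throughout. *At how many sample sizes can one task be as hard as (1)?*

For classes such as unions of intervals, the worst-case rate is also attained on average over the sample sizes [10]. We show that weak to strong learning behaves differently. Write the expected error at $m=2^j$ as $a_j/m$, and call $j$ a *scale*. Up to constant factors, the best guarantees that hold for every task are as follows.

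| | $\limsup_j a_j$ | Long-run average of $a_j$ | Fraction of scales with $a_j=\Omega(d/\gamma^2)$ |
|---|---|---|---|
| Labeled samples only | $d/\gamma^2$ | $d/(\gamma^2\ln(1/\gamma))$ | $1/\ln(1/\gamma)$ |
| Also $m^2$ unlabeled samples, or a known distribution | $d/\gamma^2$ | $d/\gamma$ | $\gamma^2$ |

Unlabeled data thus reduces the dependence on $1/\gamma$ from quadratic to linear at 99% of all scales, for every base set and every task. We next state these results formally and compare them with earlier work.

### 1.1 Tasks and learning curves

Let $\mathcal X$ be a countable domain, so that no questions of measurability arise. Let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ have VC-dimension at most $d$, where $d\ge1$, and let $\Delta(\mathcal H)$ be its convex hull. Throughout, $0<\gamma<1/80$ and
$$K=d/\gamma^2.$$
All hidden constants are universal. A *sample* is a finite sequence of labeled points.

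**Definition 1.** A sample is *realizable* if some $f\in\Delta(\mathcal H)$ has $yf(x)\ge2\gamma$ for all its points $(x,y)$. A *task* is a distribution $\mathcal D$ over $\mathcal X$ together with a concept $c$ such that every sample labeled by $c$ is realizable.

By the minimax theorem, a sample is realizable exactly when every distribution over it admits an $h\in\mathcal H$ of error at most $1/2-\gamma$. Hence any concept with a $\gamma$-weak learner using $\mathcal H$ forms a task with any $\mathcal D$.

**Definition 2.** Fix a learner and a task. Let $h_j$ be the learner's output on $2^j$ i.i.d. labeled samples and any unlabeled samples from $\mathcal D$ that it is allowed. The *coefficient* at scale $j\ge1$ is
$$a_j=2^j\cdot\mathbb E\Big[\Pr_{x\sim\mathcal D}[h_j(x)\ne c(x)]\Big].$$

If the learner predicts an i.i.d. stream and retrains at powers of two, then $a_j$ is its expected number of mistakes between two retrainings. The bound (1) gives $\sum_{j\le J}a_j=O(Jd/\gamma^2)$. With unlabeled data, the term $d/\gamma^2$ need only be paid once.

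**Theorem 1.** *For every $J$, there is a learner using at most $2^J$ unlabeled samples such that on every task*
$$\sum_{j\le J}a_j=O\left(\frac d{\gamma^2}+\frac{Jd}{\gamma}\right).$$
*There is also a single learner, using at most $m^2$ unlabeled samples with $m$ labeled ones, for which the sum is $O(K\ln(J+1)+Jd/\gamma)$ for all $J$.*

By Markov's inequality, only an $O(\gamma)$ fraction of the scales can then have $a_j=\Omega(K)$. The optimal fraction is smaller still.

**Theorem 2.** *For every $\theta\in[\gamma,1]$, there is a learner using at most $m^2$ unlabeled samples such that on every task, the set $\{j:a_j\ge\theta K\}$ has upper density $O(\gamma^2\theta^{-2}\ln(e/\theta))$.*

Even without unlabeled data, a whole run of scales costs only as much as a single one.

**Theorem 3.** *There is a learner using no unlabeled samples such that on every task, any $\lceil\log_2(1/\gamma)\rceil$ consecutive coefficients have sum $O(d/\gamma^2)$.*

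We complement these theorems with a lower bound.

**Theorem 4.** *Let $d\ge16\log_2(1/\gamma)$ and $\theta\in[\gamma,1]$. There are a base set $\mathcal H$ of VC-dimension at most $d$ and a concept class $\mathcal C$ with the following properties.*

1. *For each $c\in\mathcal C$, some $f\in\Delta(\mathcal H)$ has $c(x)f(x)\ge2\gamma$ on the whole domain.*
2. *There is a distribution $\mathcal D$ such that for every learner, even one that knows $\mathcal D$, some $c\in\mathcal C$ forces $a_j=\Omega(\theta K)$ on a set of scales of lower density $\Omega(\gamma^2/\theta^2)$.*
3. *Let $\theta=1$ and $\rho\ge0$. For every learner using at most $\rho m$ unlabeled samples, some task with $c\in\mathcal C$ forces $a_j=\Omega(K)$ on a set of scales of lower density $\Omega(1/\ln((\rho+1)/\gamma))$.*

Part 2 with $\theta=\gamma$ and $\theta=1$, and part 3 with $\rho=0$, give all the lower bounds in the table.

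Our upper bounds concern the amount of data only. The learners know $\mathcal H$ and $\gamma$, and unlike the algorithm of [16], they are not efficient. The lower bound of [16] does apply to them.

Lower bounds for a fixed task were studied by Antos and Lugosi [4] and in the theory of universal learning [5]. The closest work is by Bousquet, Hanneke, Moran, Shafer and Tolstikhin [6]. They characterize, up to constants, the optimal limit superior of $m$ times the error for a concept class, and show that unlabeled data does not improve it. This agrees with the first column of our table, and our lower bound uses trees of the kind they study. Their theorems do not say how often the large coefficients occur.

### 1.2 Main ideas and short descriptions

A classic way to simplify a voting classifier, used in [22, 16], is to sample $O(\gamma^{-2})$ of its hypotheses. On a set of $n$ points, naming one hypothesis takes about $d\ln(n/d)$ bits, so the sampled voter takes about $K\ln(n/d)$ bits. Our starting point is a much shorter description.

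**Theorem 5.** *For every set $Y\subseteq\mathcal X$ of $n$ points, there is a set $\mathcal G\subseteq\{-1,1\}^Y$ with*
$$\ln|\mathcal G|=O\left(\frac d{\gamma^2}+\frac d\gamma\ln\Big(e+\frac nd\Big)\right)$$
*such that for every realizable sample on $Y$, some $g\in\mathcal G$ is correct on at least $9/10$ of the sample.*

The description begins with a *hint* of $O(d/\gamma)$ points from the sample. Only this part depends on $n$. Given the hint, every hypothesis can be approximated to accuracy $2^{-\ell}$ with $O(d\ell)$ bits. We then sample many coarse approximations and a few fine corrections.

Covers built from $O(d/\gamma)$ unlabeled points appear in [1, 13], and covers built by one-inclusion prediction in [9, 14]. Sampling at several accuracies is standard in entropy bounds for convex hulls [23]. Combining these ideas separates the factor $\gamma^{-2}$ from the factor $\ln n$. Theorem 1 follows by running weighted majority over $\mathcal G$, with $Y$ the pool of labeled and unlabeled points.

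The other upper bounds also use that the data of one scale arrives as a batch. We express this through a finite, quantitative relative of the game in [5, 6]. Without a pool, the main difficulty is to find a hint. We take it from the points on which an earlier hypothesis was seen to err. A minimax argument, similar to the proof of the dense model theorem [20], shows that these points can represent the hard points of the next $\Omega(\ln(1/\gamma))$ scales.

Section 2 constructs the descriptions, Section 3 turns them into learners, and Section 4 proves the lower bound.

## 2 Short descriptions of voting classifiers

Let $\mathcal E$ be the family of disagreement sets $\{x:h(x)\ne h'(x)\}$ with $h,h'\in\mathcal H$. We identify sets with their indicator functions and use four standard facts.

- **(F1)** By the Sauer–Shelah lemma, $\mathcal H$ has at most $(e(n+d)/d)^d$ restrictions to $n$ points. So $\mathcal E$ has at most the square of that number, and has VC-dimension $O(d)$.
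- **(F2)** For a binary class $\mathcal F$ of VC-dimension at most $v$, where $v\ge1$, any points $x_1,\dots,x_n$ and independent uniform signs $\sigma_i$, we have $\mathbb E\sup_{f\in\mathcal F}|\sum_i\sigma_if(x_i)|=O(\sqrt{vn})$ [23].
- **(F3)** For every finitely supported distribution and every $\ell\ge1$, there is a *$2^{-\ell}$-cover* of size $e^{O(d\ell)}$. This is a subset of $\mathcal H$ in which each $h\in\mathcal H$ has a representative that disagrees with it with probability at most $2^{-\ell}$ [9].
- **(F4)** The one-inclusion predictor, trained on $q$ i.i.d. points labeled by some $h\in\mathcal H$, has expected error at most $d/(q+1)$. It ignores the order of its training points [10]. The same bound holds for partial concept classes of VC-dimension $d$ [3].

If all labelings of $n$ points are realizable, then (F2) gives $2\gamma n=O(\sqrt{dn})$, that is, $n=O(K)$. By (F4), there is thus a learner with expected error $O(K/m)$ on every task.

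**Sampling at several accuracies.** Put $s=\lceil\log_2(320/\gamma)\rceil$. Given weights $w_1,\dots,w_s\ge1$ with $\sum_\ell1/w_\ell\le4$, put
$$t_\ell=\lceil10^4w_\ell2^{-\ell}\gamma^{-2}\rceil=O(w_\ell2^{-\ell}\gamma^{-2}).$$
We view functions on a sample of $T$ points as vectors, and let $\operatorname{dist}$ be the fraction of positions at which two vectors differ.

**Lemma 1.** *Let $f\in\Delta(\mathcal H)$ have margin at least $2\gamma$ on a sample of $T$ points, and write $f=\mathbb E[h]$ for a random $h\in\mathcal H$. Suppose that each $h$ is assigned vectors $h^{[1]},\dots,h^{[s]}\in\{-1,1\}^T$ with*
$$\mathbb E_h\operatorname{dist}(h^{[\ell]},h)\le8\cdot2^{-\ell},$$
*and put $h^{[0]}=0$. Then there are $h_{\ell,i}\in\mathcal H$ such that the sign of*
$$g=\sum_{\ell=1}^s\frac1{t_\ell}\sum_{i=1}^{t_\ell}\Big(h_{\ell,i}^{[\ell]}-h_{\ell,i}^{[\ell-1]}\Big)$$
*is correct on at least $9/10$ of the sample.*

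*Proof.* Draw the $h_{\ell,i}$ as independent copies of $h$. Then $\bar g:=\mathbb E[g]=\mathbb E[h^{[s]}]$. Averaged over positions, $\mathbb E(h^{[\ell]}-h^{[\ell-1]})^2$ is at most $4(8+16)2^{-\ell}$. The average variance of $g$ is therefore at most $\sum_\ell96\cdot2^{-\ell}/t_\ell\le\gamma^2/20$. So some outcome has $|g-\bar g|\ge\gamma$ on at most $1/20$ of the positions.

The average of $|\bar g-f|$ is at most $16\cdot2^{-s}\le\gamma/20$, so $|\bar g-f|\ge\gamma$ on at most $1/20$ of the positions. Everywhere else $|g-f|<2\gamma$, and the sign is correct. ∎

If $h^{[\ell]}$ always comes from a list of at most $e^{c_\ell}$ entries, with $c_0=0$, then the logarithm of the number of choices for $g$ is at most

$$\sum_\ell t_\ell(c_\ell+c_{\ell-1}).\tag{2}$$

Levels with $w_\ell=\ell^2$ and $c_\ell=O(d\ell)$ contribute $O(K\sum_\ell\ell^32^{-\ell})=O(K)$ in total.

*Proof of Theorem 5.* Fix a realizable sample and its voter $f=\mathbb E[h]$. Let $Q_\ell$ consist of $2^\ell d$ independent uniform points of the sample. Let $h^{[\ell]}$ be the one-inclusion predictor trained on $Q_\ell$ with the labels of $h$. By (F4), we may fix each multiset $Q_\ell$ so that $\mathbb E_h\operatorname{dist}(h^{[\ell]},h)\le2^{-\ell}$.

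Given $Q_\ell$, there are $e^{O(d\ell)}$ possible functions $h^{[\ell]}$ by (F1). There are at most $(e(n+q)/q)^q$ multisets of $q$ points of $Y$. The logarithm of the number of choices for $Q_1,\dots,Q_{\ell}$ is thus

$$O\big(2^{\ell}d\ln(e+n/d)\big).\tag{3}$$

Take $w_\ell=\ell^2$. Let $\mathcal G$ contain the signs of all functions $g$ of the form in Lemma 1, over all choices of $Q_1,\dots,Q_s$. Since $2^s=O(1/\gamma)$, the bounds (2) and (3) give the claimed size. ∎

**Corollary 1.** *Given $Y$, an online algorithm can predict any realizable sequence on $Y$ with $O(K+(d/\gamma)\ln(e+n/d))$ mistakes.*

*Proof.* Use weighted majority [19] over $\mathcal G$ with initial weights $1$. After each mistake, and only then, halve the weights of the wrong experts. After $T$ mistakes, the total weight is at most $|\mathcal G|(3/4)^T$. The mistakes form a realizable sample, so some expert has weight at least $2^{-T/10}$. Hence $T\le5\ln|\mathcal G|$. ∎

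This improves the bound $O(K\ln(e+n/d))$ obtained from Halving or Winnow [18]. Section 4 shows that it is optimal.

### 2.1 Points that arrive in batches

Fix a set $Y\subseteq\mathcal X$, a number of rounds $L$ and a *toll* $\kappa\ge0$. In round $i$, an adversary who has seen the earlier labels picks a finite set $S_i\subseteq Y$, and its opponent labels $S_i$. The *score* of the play is $\sum_i(|S_i|-\kappa)_+$, where $z_+=\max(z,0)$.

**Definition 3.** A *budget* is a function $\pi$ from $L$-tuples of samples to $[0,\infty)$ with two properties.

1. It ignores the order within each sample, and it does not increase when points are deleted.
2. Against every adversary strategy, some play $\tau$ is not realizable or has score at most $\pi(\tau)$.

Here a play is realizable if the union of its rounds is. To verify the second property, we fix a strategy all of whose plays are realizable, and choose the labels uniformly at random.

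Call round $i$ *large* if $|S_i|>\kappa$, and let $T$ be the number of points in large rounds. The score is at most $T$. A *predictor* guesses the labels of $S_i$ from $S_i$ and the earlier rounds. The following standard bound is proved in the supplementary material.

**Lemma 2.** *Let $\mathcal G_0,\mathcal G_1,\dots$ be finite sets of predictors. With probability at least $3/4$, every $r$ for which some $g\in\mathcal G_r$ is correct on at least $9/10$ of the $T$ points satisfies $T\le4(\ln|\mathcal G_r|+r+3)$.*

The first budget uses the toll to pay for the fine levels, so that a smaller hint suffices.

**Lemma 3.** *Let $|Y|=n$, $\theta\in[\gamma,1]$ and $\kappa=\theta K/4$. For every $L$, there is a constant budget*
$$\pi=O\big(K+d\,\theta^{-1}\ln(e/\theta)\ln(e+n/d)\big).$$

*Proof.* Consider a play with $r$ large rounds. We apply Lemma 1 to their $T$ points, with a cutoff $1\le\ell_0\le s$ chosen below.

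For $\ell\le\ell_0$, define $h^{[\ell]}$ as in the proof of Theorem 5 and put $w_\ell=\ell^2$. For $\ell>\ell_0$, put $w_\ell=(\ell-\ell_0)^2$. In each large round, let $h^{[\ell]}$ be the representative of $h$ in a fixed $2^{-\ell}$-cover for the uniform distribution on $S_i$. That cover depends only on $S_i$. Thus $r$ indices specify $h^{[\ell]}$ as a predictor, and $c_\ell=O(rd\ell)$. Missing or out-of-range indices are decoded arbitrarily.

Let $\mathcal G_r$ contain the signs of all the resulting functions $g$, over all choices of hints and indices. By (2) and (3),
$$\ln|\mathcal G_r|=O\big(K+2^{\ell_0}d\ln(e+n/d)+rK\ell_02^{-\ell_0}\big),$$
where the last term is absent if $\ell_0=s$.

We have $r\le T/\kappa$ and $\kappa\ge20$. By Lemmas 1 and 2, some play therefore satisfies
$$T\le O\big(K+2^{\ell_0}d\ln(e+n/d)\big)+T/5+O(\ell_02^{-\ell_0}/\theta)\,T.$$
Take the least $\ell_0\le s$ for which the last term is absent or its coefficient of $T$ is at most $1/2$. Then $2^{\ell_0}=O(\theta^{-1}\ln(e/\theta))$, and rearranging finishes the proof. ∎

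The second budget needs no pool. Fix a function $h_0:\mathcal X\to\{-1,1\}$ and a nonempty finite multiset $B$ of points. Call $(x,y)$ a *surprise* if $y\ne h_0(x)$, and define
$$b(\tau)=\sup_{\psi\in\Delta(\mathcal E)}\ \sum_{\text{surprises }(x,y)\text{ in }\tau}\Big(\psi(x)-\max_{x'\in B}\psi(x')\Big)_+.$$
This quantity is small when no mixture of disagreement sets separates the surprises from $B$.

**Lemma 4.** *Let $Y=\mathcal X$, $\kappa=0$ and $L=\lfloor\frac12\log_2(1/\gamma)\rfloor$. For a universal constant $\alpha$, the function*
$$\pi(\tau)=\alpha\big(K+|B|+b(\tau)/\sqrt\gamma\big)$$
*is a budget.*

*Proof.* The first property of a budget is immediate. For the second, recall that all plays are realizable. Hence $|S_i|=O(K)$, and both $\mathcal H$ and $\mathcal E$ have $e^{O(d\ln(1/\gamma))}$ restrictions to $S_i$.

*The surprises represent all points.* The surprises $U_i$ of round $i$ form a uniformly random subset of $S_i$. Put
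$$z_i=\max_{A\in\mathcal E}\big(|S_i\cap A|-4|U_i\cap A|\big)\ge0.$$
Since $e^{1/4}(1+e^{-1})/2<1$, each fixed $A$ has $\mathbb E\exp(|S_i\cap A|/4-|U_i\cap A|)\le1$. Summing over the restrictions of $\mathcal E$ and using Jensen's inequality gives $\mathbb E z_i=O(d\ln(1/\gamma))$. So with probability at least $3/4$,

$$z:=\sum_iz_i=O(d\ln^2(1/\gamma)).\tag{4}$$

*The set $B$ represents the surprises.* Let $U$ be the multiset of all surprises. Only finitely many restrictions of $\mathcal E$ are involved, so the minimax theorem gives
$$\min_\nu\max_{A\in\mathcal E}\big(|U\cap A|-|U|\,\nu(A)\big)=\max_{\psi\in\Delta(\mathcal E)}\sum_{x\in U}\Big(\psi(x)-\max_B\psi\Big)\le b(\tau),$$
where $\nu$ ranges over distributions on $B$.

By (F2) and symmetrization, there is a multiset $Q$ of $q=O(K)$ points of $B$ whose uniform distribution $\nu_Q$ is within $\gamma$ of the optimal $\nu$ on all of $\mathcal E$. Here $q$ depends only on $d$ and $\gamma$. Every $A\in\mathcal E$ now satisfies

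$$\sum_i|S_i\cap A|\le4T(\nu_Q(A)+\gamma)+4b(\tau)+z.\tag{5}$$

*The predictors.* Take $w_\ell=\ell^2$. For $\ell\le L$, let $h^{[\ell]}$ be the representative of $h$ in a fixed $2^{-\ell}$-cover for $\nu_Q$. For $\ell>L$, let $h^{[\ell]}=h$, specified by the index of its restriction in each round.

There are at most $2^{|B|+q}$ choices for $Q$. The levels $\ell\le L$ contribute $O(K)$ to (2), and the others contribute
$$O\big(L^22^{-L}\gamma^{-2}\cdot Ld\ln(1/\gamma)\big)=O\big(K\sqrt\gamma\ln^4(1/\gamma)\big)=O(K).$$
All choices together give a set $\mathcal G_0$ of predictors, independent of the play, with $\ln|\mathcal G_0|=O(K+|B|)$.

Fix a play that satisfies both (4) and the conclusion of Lemma 2. If $T\le(4b(\tau)+z)/\sqrt\gamma$, we are done, since $z/\sqrt\gamma=O(K)$. Otherwise (5) gives, for $\ell\le L$,
$$\operatorname{dist}(h^{[\ell]},h)\le4\cdot2^{-\ell}+4\gamma+\sqrt\gamma\le8\cdot2^{-\ell}.$$
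Lemma 1 then applies, and Lemma 2 gives $T=O(K+|B|)$. ∎

## 3 Learning a fixed task

We now turn budgets into prediction rules. The *one-inclusion graph* of $F\subseteq\{-1,1\}^n$ joins the vectors of $F$ that differ in exactly one coordinate. We need a weighted form of the orientation theorem of [10]. Its proof follows theirs and is given in the supplementary material.

**Lemma 5.** *Let $w:F\to[0,\infty)$, and suppose that $\{y':w(y')\le w(y)\}$ has VC-dimension at most $w(y)$ for each $y\in F$. Then the one-inclusion graph has an orientation in which every $y$ has out-degree at most $w(y)$.*

**Lemma 6.** *For every budget $\pi$, there is a rule with the following property. Let $Z_1,\dots,Z_L$ be samples on $Y$ whose union is realizable. Given $Z_1,\dots,Z_{i-1}$ and given $Z_i$ with one label withheld, the rule predicts that label. If $N_i$ is the number of positions of $Z_i$ at which it errs, then*
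$$\sum_i(N_i-\kappa)_+\le\pi(Z_1,\dots,Z_L).$$

*Proof.* For an $L$-tuple $\tau$, put $V(\tau)=-\pi(\tau)$ if $\tau$ is realizable, and $V(\tau)=-\infty$ otherwise. For shorter tuples, put
$$V(\tau)=\sup_{S\subseteq Y\text{ finite}}\ \min_{y\in\{-1,1\}^S}\big[(|S|-\kappa)_++V(\tau,(S,y))\big].$$
The empty tuple has value at most $0$. Otherwise the adversary could keep its score plus $V$ positive throughout the game, contrary to Definition 3.

By backward induction, deleting points never decreases $V$, and tuples that are not realizable have value $-\infty$. Taking $S=\emptyset$ shows that $V(\tau)\ge V(\tau,Z)$ for every $Z$. The values along the given samples are therefore finite, and decrease from at most $0$ to $-\pi(Z_1,\dots,Z_L)$.

Let $\tau=(Z_1,\dots,Z_{i-1})$, and let $x$ be the sequence of points of $Z_i$. For a labeling $y$ of $x$, put $\delta(y)=V(\tau)-V(\tau,(x,y))$. Let $F$ be the set of labelings with finite $\delta(y)$.

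Suppose that the labelings with $\delta(y)\le u<\infty$ shatter a set $I$ of positions. The points at these positions are distinct, since conflicting labels are not realizable. Playing them as $S$ gives $V(\tau)\ge(|I|-\kappa)_++V(\tau)-u$, so $|I|\le\kappa+u$. Lemma 5 thus applies with $w=\kappa+\delta$. Fix such an orientation as a function of $\tau$ and $x$.

If only one completion of the given labels lies in $F$, the rule uses it. If both do, it uses the head of the edge between them. Then $N_i$ is the out-degree of the true labeling, so $(N_i-\kappa)_+\le V(\tau)-V(\tau,Z_i)$. These bounds telescope. ∎

### 3.1 Proofs of the upper bounds

We group consecutive scales into *epochs*. The batch of scale $j$ consists of the positions $I_j=\{2^{j-1}+1,\dots,2^j\}$. All three learners follow Algorithm 1, with different epochs and rules.

> **Algorithm 1: Prediction at scale $j$, in an epoch ending at scale $J$**
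>
> *Input:* $2^j$ labeled samples, a test point $x$, and possibly unlabeled samples.
>
> 1. Draw a position $t$ uniformly from $I_j$.
> 2. Put $x$ in position $t$, and labeled samples in the other positions up to $2^j$.
> 3. If unlabeled samples are allowed, put them in positions $2^j+1,\dots,2^J$, and let $Y$ be the set of all points placed. Otherwise let $Y=\mathcal X$.
> 4. Return the rule's prediction for position $t$.

The points placed are i.i.d. and independent of $t$. We may therefore analyze all scales of an epoch on one i.i.d. sequence. If $N_j$ counts the positions of $I_j$ at which the rule errs, then

$$a_j=2^j\cdot\mathbb E[N_j]/|I_j|=2\,\mathbb E[N_j].\tag{6}$$

*Proof of Theorem 1.* Use the single epoch $1,\dots,J$. As the rule, run the online algorithm of Corollary 1 on the positions up to $t$. Since $|Y|\le2^J$, we have $\sum_jN_j=O(K+Jd/\gamma)$, and (6) gives the first claim.

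For the second claim, at scale $j$ use the first learner with $J$ the least power of two that is at least $j$. It needs at most $2^{2j}$ unlabeled samples. Summing the first bound over the powers of two gives the result. ∎

*Proof of Theorem 2.* Use the epochs $J/2+1,\dots,J$ for $J=2,4,8,\dots$, and the rule of Lemma 6 with the budget of Lemma 3. If $a_j\ge\theta K$, then $\mathbb E[N_j]\ge2\kappa$, and so $\mathbb E(N_j-\kappa)_+\ge\kappa$. The number of such scales in an epoch is thus at most
$$\mathbb E[\pi]/\kappa=O\big(\theta^{-1}+J\gamma^2\theta^{-2}\ln(e/\theta)\big).$$
Only $O(\ln J)$ epochs meet the first $J$ scales, so the first term does not affect the upper density. ∎

*Proof of Theorem 3.* Split the scales $j\ge2$ into epochs of length $L=\lfloor\frac12\log_2(1/\gamma)\rfloor$. Consider an epoch whose first batch is preceded by $2m$ positions.

Train $h_0$ on the first $m$ positions, with expected error $O(K/m)$. Let $B$ consist of the points among the next $m$ on which $h_0$ errs, together with one fixed point of $\mathcal X$. Then $\mathbb E|B|=O(K)$. Use the rule of Lemma 6 with the budget of Lemma 4.

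It remains to bound $\mathbb E\,b(\tau)$ for the actual batches $\tau$. For $\psi\in\Delta(\mathcal E)$ and $u\in[0,1]$, put
$$F_{\psi,u}(x)=\mathbf 1[h_0(x)\ne c(x)]\,(\psi(x)-u)_+.$$
For $u=\max_B\psi$, this function vanishes on the points $x_1,\dots,x_m$ from which $B$ was selected.

Split $\tau$ into at most $2^{L+1}\le2/\sqrt\gamma$ blocks of $m$ points. Then $b(\tau)$ is at most the sum, over the blocks $x'_1,\dots,x'_m$, of
$$\sup_{\psi,u}\sum_i\big(F_{\psi,u}(x'_i)-F_{\psi,u}(x_i)\big).$$
Given $h_0$, all these points are i.i.d. By symmetrization, the contraction inequality for the 1-Lipschitz map $z\mapsto z_+$ [17], and (F2), each supremum has expectation at most
$$2\,\mathbb E\sup_{\psi,u}\sum_{i:\,h_0(x_i)\ne c(x_i)}\sigma_i(\psi(x_i)-u)=O\big(\mathbb E\sqrt{d|B|}\big)=O(\gamma K).$$
Hence $\mathbb E\,b(\tau)=O(\sqrt\gamma K)$ and $\mathbb E\,\pi(\tau)=O(K)$.

By Lemma 6 and (6), the coefficients of each epoch sum to $O(K)$. Any $\lceil\log_2(1/\gamma)\rceil$ consecutive scales meet $O(1)$ epochs, and $a_1\le2$. ∎

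## 4 Lower bound

To prove Theorem 4, we place a small set of points with arbitrary labels at each node of an infinite tree. The labels at one node select the next node of a path. A node thus determines the labels of all its ancestors, which keeps the VC-dimension of the base set small.

Let $k$ be the largest odd integer that is at most $\max\{1,(\theta/(8\gamma))^2\}$. Put $r=\lfloor1/(8\gamma\sqrt k)\rfloor\ge1$, $d'=\lfloor d/8\rfloor$ and $N=rd'$. Then
$$k=\Theta(\theta^2/\gamma^2)\qquad\text{and}\qquad Nk=\Theta(\theta K).$$

**The concepts.** Take $N$ trees, divided into $r$ groups of $d'$. A node at level $\ell\ge1$ is a sequence $u$ of $\ell-1$ vectors from $\{-1,1\}^k$. In tree $i$, it holds the points $(i,u,t)$ for $t=1,\dots,k$.

A concept chooses an infinite path $y^i_1,y^i_2,\dots$ in every tree. It labels $(i,u,t)$ by $y^i_\ell(t)$ if $u=(y^i_1,\dots,y^i_{\ell-1})$, and labels all points off the paths by $-1$. Let $\mathcal C$ be the set of these concepts.

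**The base set.** For fixed $y\in\{-1,1\}^k$ and uniform $v\in\{-1,1\}^k$,
$$\mathbb E\big[y(t)v(t)\operatorname{sign}\langle v,y\rangle\big]=\binom{k-1}{(k-1)/2}2^{-(k-1)}\ge\frac1{2\sqrt k}.$$
By Hoeffding's inequality, an average over $64k^2$ independent $v$ falls below $1/(4\sqrt k)$ with probability at most $e^{-2k}$. Since $k2^ke^{-2k}<1$, there is a multiset $W$ of $64k^2$ vectors whose average is at least $1/(4\sqrt k)$ for all $y$ and $t$.

A hypothesis in $\mathcal H$ is specified by a concept, a group, a vector $v\in W$ and a sign. Outside the group, it equals that sign. Within the group, it equals $v(t)\operatorname{sign}\langle v,y^i_\ell\rangle$ at the path point $(i,u,t)$ of level $\ell$, and $-1$ off the paths. For a fixed concept, averaging over the other three choices gives margin at least $1/(4r\sqrt k)\ge2\gamma$ everywhere. This proves part 1.

To bound the VC-dimension, fix the group, $v$ and the sign, and take $n_i$ points in a tree $i$ of the group. Their labels are determined by the deepest path node holding one of them, if there is one, and by $\operatorname{sign}\langle v,y^i_\ell\rangle$ at that node. This leaves at most $2n_i+1\le4\cdot2^{n_i/2}$ patterns. A shattered set of $n$ points therefore has
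$$2^n\le128rk^2\cdot4^{d'}2^{n/2}.$$
Since $128rk^2\le\gamma^{-4}$, we get $n\le4d'+8\log_2(1/\gamma)\le d$.

**The distributions.** Choose $i$ and $t$ uniformly, and choose the level $\ell$ with probability $(1-1/R)R^{1-\ell}$. The parameter $R$ and the node depend on which part we prove.

- For part 2, let $R=2k$ and choose a uniform node of that level. This distribution does not depend on the concept. We give it to the learner and may then ignore unlabeled samples.
- For part 3, let $R=2k(\rho+1)$ and choose the node on the concept's path.

Let $p_\ell$ be the mass of a path point at level $\ell$. The strict descendants of its node have total mass $kp_\ell/(R-1)$. This is at most $p_\ell$ in part 2 and at most $p_\ell/(\rho+1)$ in part 3.

Define the scale $j_\ell$ by $1/8<2^{j_\ell}p_\ell\le1/4$. These scales are strictly increasing. The ratio $j_\ell/\ell$ tends to $k+\log_2R$ in part 2, and to $\log_2R$ in part 3.

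**Each level is hard.** Draw all vectors $y^i_\ell$ independently and uniformly, and run the learner at scale $j_\ell$. For a path point $x=(i,u,t)$ at level $\ell$, let $E_x$ be the event that no labeled sample equals $x$ and no sample lies strictly below $u$ in tree $i$. By a union bound, $\Pr[E_x]\ge1/2$. Define the following function of the concept:
$$\xi_{i,\ell}=\frac1k\sum_{t=1}^k\Pr\big[E_{(i,u,t)}\text{ holds and the learner errs at }(i,u,t)\big]\in[0,1].$$

The distribution of the training data, restricted to $E_x$, depends neither on $y^i_\ell(t)$ nor on the later vectors of tree $i$. This has two consequences. First, $\xi_{i,\ell}$ is determined by $y^i_1,\dots,y^i_\ell$ and the paths in the other trees. Second, given those other paths and $y^i_1,\dots,y^i_{\ell-1}$, its expectation is at least $1/4$.

**One concept is hard at many levels.** Fix $i$ and condition on the other trees. Azuma's inequality and the Borel–Cantelli lemma show that almost surely
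$$\liminf_{n\to\infty}\frac1n\sum_{\ell\le n}\xi_{i,\ell}\ge\frac14.$$
Fix a concept for which this holds for all $i$. Then $\xi_\ell=\frac1N\sum_i\xi_{i,\ell}$ is at least $1/8$ on a set of levels of lower density at least $1/8$. At each such level,
$$a_{j_\ell}\ge2^{j_\ell}\cdot Nk\,p_\ell\,\xi_\ell\ge Nk/64=\Omega(\theta K).$$
The corresponding scales have lower density $\Omega(1/k)$ in part 2 and $\Omega(1/\ln R)$ in part 3. This proves Theorem 4. ∎

The same classes show that Corollary 1, and hence Theorem 5, is optimal for $n\ge K$ and $d\ge16\log_2(1/\gamma)$. For $\theta=1$, the roots hold $\Omega(K)$ shattered points. For $\theta=\gamma$, we have $k=1$, and the top $\lfloor\log_2(n/N)\rfloor$ levels of the trees hold at most $n$ points. Walking down each tree forces $\Omega((d/\gamma)\ln(n/d))$ mistakes in total.

## 5 Conclusion

The quadratic dependence on $1/\gamma$ in weak to strong learning can be forced at any chosen sample size, but a single task can force it only rarely. With enough unlabeled data, the optimal average coefficient is $\Theta(d/\gamma)$, and the worst-case order occurs at a $\Theta(\gamma^2)$ fraction of the scales. Without unlabeled data, the saving is a factor $\Theta(\ln(1/\gamma))$.

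The main open problem is computational. Our learners search over descriptions and game strategies. Can a polynomial-time algorithm with an empirical risk minimizer for $\mathcal H$ achieve Theorem 1?

We also do not know how much unlabeled data the average $O(d/\gamma)$ requires. Theorem 1 uses $m^2$ samples, while Theorem 4 shows only that a constant ratio $\rho$ would have to satisfy $\ln((\rho+1)/\gamma)=\Omega(1/\gamma)$. Finally, Theorems 2 and 4 differ by a factor $\ln(e/\theta)$ when $\theta$ is small.

## Supplementary material

### A.1 Random labels cannot be predicted

*Proof of Lemma 2.* For a predictor $g$, let $M_g$ be the product, over the points in large rounds, of $3/2$ if $g$ is correct and $1/2$ otherwise. The size of a round and the guesses are fixed before its labels are drawn, so $\mathbb E[M_g]=1$. By Markov's inequality, with probability at least $3/4$,
$$\sum_{r}\sum_{g\in\mathcal G_r}\frac{2^{-r-1}}{|\mathcal G_r|}\,M_g\le4.$$
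If $g\in\mathcal G_r$ is correct on at least $9/10$ of the $T$ points, then $M_g\ge(3/2)^{0.9T}(1/2)^{0.1T}\ge e^{T/4}$. Hence $e^{T/4}\le2^{r+3}|\mathcal G_r|$. ∎

### A.2 The weighted orientation

*Proof of Lemma 5.* Rounding $w$ down preserves the hypothesis, so assume that $w$ takes integer values. We first show by induction on $n$ that the number of edges satisfies
$$e(F)\le\sum_{y\in F}w(y).$$
For $n=0$ there are no edges. For $n\ge1$, delete the last coordinate and define two sets.

- Let $F_1$ be the projection of $F$, and let $w_1(y)$ be the smallest weight of an extension of $y$ in $F$.
- Let $F_2$ contain the vectors with both extensions in $F$, and let $w_2(y)$ be the larger of their two weights minus $1$.

The weight $w_2$ is nonnegative, because the two extensions shatter the last coordinate. The set $\{w_1\le u\}$ is a projection of $\{w\le u\}$. Any set of coordinates shattered by $\{w_2\le u\}$ is shattered by $\{w\le u+1\}$ together with the last coordinate. Both pairs therefore satisfy the hypothesis.

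There are $|F_2|$ edges in the last direction. Every other edge projects to an edge of $F_1$, and two of them have the same projection only if it is also an edge of $F_2$. Thus
$$e(F)\le e(F_1)+e(F_2)+|F_2|\le\sum_{F_1}w_1+\sum_{F_2}(w_2+1)=\sum_Fw.$$

The hypothesis passes to every subset of $F$, and hence so does this bound. By Hall's theorem, we can assign each edge to one of its endpoints so that $y$ receives at most $w(y)$ edges. Orient each edge away from its assigned endpoint. ∎
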